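\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\M}{\mathcal{M}}
\DeclareMathOperator{\cone}{cone}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\begin{document}

\title{A Short Proof of the Fundamental Theorem of Prevision\\
for Infinite and Conditional Previsions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Schervish, Seidenfeld and Kadane proved that conditional previsions that
avoid uniform sure loss can be extended, still avoiding it, to every larger
domain. The random variables are real-valued but may be unbounded, and the
previsions may be infinite. We derive this theorem directly from Zorn's lemma
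and the connectedness of the real line, with no reduction to marginal
previsions and no separate treatment of events of probability zero. We also
find the interval of coherent values for one new conditional prevision, and we
shorten the proof of the same authors' theorem on scoring rules.
\end{abstract}

\section{Introduction}

De Finetti (1974) called a list of prices for random variables \emph{coherent}
if no finite combination of bets at those prices yields a uniform sure loss.
His Fundamental Theorem of Prevision says that a coherent list can always be
lengthened. Crisma, Gigante and Millossovich (1997) and Crisma and Gigante
(2001) studied coherence for unbounded random variables, whose prices may have
to be infinite.

Schervish, Seidenfeld and Kadane (2013), hereafter SSK, read an infinite price
as a one-sided offer. Their Theorem~2 is a fundamental theorem that covers
unbounded random variables, infinite previsions and arbitrary nonempty
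conditioning events. Its proof is a transfinite induction resting on three
lemmas. To price $X$ given $B$, they use a result on marginal previsions
(their Lemma~9) once for $B$ and again for $XB$. They then recover $P(X|B)$ in
four cases (their Lemmas~7 and~8): $P(B)>0$ with $P(XB)$ finite or infinite,
and $P(B)=0$ with $P(XB)$ zero or nonzero. We know of no other proof of the
theorem in this generality.

The proof given here needs none of the three lemmas. We enlarge the set of
bets, rather than the list of prices, until it is maximal subject to avoiding
uniform sure loss. For each $X$ and $B$, the prices at which this set refuses
to buy and the prices at which it refuses to sell form disjoint open subsets
of the line. Hence some price is accepted on both sides, or else one side is
accepted at every price. These alternatives are precisely what it means to
have a finite or an infinite prevision.

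The ingredients have earlier sources. Cones of one-sided bets were used by
Williams (2007), and cones avoiding uniform sure loss by Walley (1991,
Section~3.7). Couso and Moral (2011) and de Cooman and Quaeghebeur (2012)
showed, for bounded gambles, that a maximal coherent set of desirable gambles
contains one side of every nonzero bet and induces a linear prevision.
Me\v{c}\'{\i}\v{r} (2019) obtains extended-real conditional expectations from
preorders on random variables, under a different coherence condition. Finding
a point of indifference by connectedness is familiar from utility theory
(Herstein and Milnor, 1953). The contribution of this paper is to combine
these devices into a direct proof of the theorem of SSK.

Section~\ref{sec:coh} gives the definitions. Section~\ref{sec:ftp} contains
the whole proof of the fundamental theorem. The next two sections are
supplements on which that proof does not depend. Section~\ref{sec:range}
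identifies the coherent values of a single new prevision, and
Section~\ref{sec:score} treats scoring rules.

\section{Coherence with Infinite Previsions}\label{sec:coh}

Fix a nonempty set $\Omega$. A \emph{random variable} is a function
$X:\Omega\to\Real$, and $\sup X$ is its supremum over $\Omega$. An
\emph{event} is a subset of $\Omega$, and the same letter denotes its
indicator. A \emph{pair} $(X,B)$ consists of a random variable and a nonempty
event. The following is the notion that SSK (Definition~4) call coherence$_1$.

\begin{definition}\label{def:coh}
A \emph{prevision} on a set $\D$ of pairs assigns a value
$P(X|B)\in[-\infty,\infty]$ to each $(X,B)\in\D$. An \emph{acceptable gamble}
is a finite sum
\begin{equation}\label{eq:acc}
Y=\sum_{j=1}^n\alpha_jB_j(X_j-c_j)
\end{equation}
over distinct pairs $(X_j,B_j)\in\D$, with real $\alpha_j$ and $c_j$ subject
to the following rules, where $p_j=P(X_j|B_j)$:
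\[
c_j=p_j\ \text{ if $p_j$ is finite},\qquad
\alpha_j\geq0\ \text{ if $p_j=\infty$},\qquad
\alpha_j\leq0\ \text{ if $p_j=-\infty$}.
\]
The prevision is \emph{coherent} if $\sup Y\geq0$ for every acceptable $Y$.
\end{definition}

It is convenient to name the individual bets. The value $p$ for the pair
$(X,B)$ \emph{offers}
\[
\begin{cases}
B(X-p)\text{ and }B(p-X)&\text{if $p$ is finite,}\\
B(X-c)\text{ for all real $c$}&\text{if $p=\infty$,}\\
B(c-X)\text{ for all real $c$}&\text{if $p=-\infty$.}
\end{cases}
\]
Let $\G(P)$ be the set of all bets offered by the values of $P$.

\begin{definition}
For a set $S$ of random variables, $\cone(S)$ is the set of finite linear
combinations of elements of $S$ with nonnegative coefficients, including $0$.
We call $S$ \emph{safe} if $\sup Y\geq0$ for all $Y\in\cone(S)$.
\end{definition}

The acceptable gambles are exactly the elements of $\cone(\G(P))$. The only
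point to check is that several terms $\alpha_kB(X-c_k)$ from one pair merge
into a single term $\alpha B(X-c)$, with $\alpha=\sum_k\alpha_k$. If $P(X|B)$
is finite, the $c_k$ are equal. If it is infinite, the $\alpha_k$ have a
common sign, and $c$ can be taken to be the weighted average of the $c_k$.
Thus \emph{$P$ is coherent if and only if $\G(P)$ is safe}.

\section{The Fundamental Theorem of Prevision}\label{sec:ftp}

The next result is Theorem~2 of SSK. Their statement also asks that $\D$
contain the pairs $(c,\Omega)$ for constant $c$, which we do not need.

\begin{theorem}\label{thm:ftp}
Let $\D\subseteq\F$ be sets of pairs. Every coherent prevision $P$ on $\D$
extends to a coherent prevision $P'$ on $\F$.
\end{theorem}

\begin{proof}
Safety is tested on finitely many elements at a time, so the union of a chain
of safe sets is safe. By Zorn's lemma, $\G(P)$ lies in a maximal safe set $\M$
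of random variables. Since $\cone(\M)$ is also safe, $\M=\cone(\M)$. For every
random variable $Z$,
\begin{equation}\label{eq:out}
Z\notin\M\quad\Longleftrightarrow\quad
\sup(Y+Z)<0\ \text{ for some }Y\in\M.
\end{equation}
Indeed, if $Z\notin\M$, maximality gives $Y\in\M$ and $\alpha\geq0$ with
$\sup(Y+\alpha Z)<0$. Safety of $\M$ forces $\alpha>0$, and we divide by
$\alpha$. The reverse implication holds because $\M$ is safe.

Fix $(X,B)\in\F\setminus\D$, and let
\[
U=\{c\in\Real:B(X-c)\notin\M\},\qquad
L=\{c\in\Real:B(c-X)\notin\M\}.
\]
These sets are open by (\ref{eq:out}), since changing $c$ by $\delta$ changes
each bet by at most $|\delta|$ in every state. They are disjoint, since
$\sup(Y+Z)<0$ and $\sup(Y'-Z)<0$ with $Y,Y'\in\M$ would give $\sup(Y+Y')<0$.
Because $\Real$ is connected, some real $p$ lies outside $U\cup L$, or $U$ is
empty, or $L$ is empty. Use the first alternative that holds, and let
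$P'(X|B)$ be $p$, $\infty$ or $-\infty$, respectively. In each case, every bet
offered by this value belongs to $\M$.

Do this for all pairs in $\F\setminus\D$, and put $P'=P$ on $\D$. Then
$\G(P')\subseteq\M$, so $P'$ is coherent.
\end{proof}

\section{The Range of Coherent Values}\label{sec:range}

De Finetti's form of the theorem also says that the coherent values of one new
prevision form a closed interval. Lemma~9 of SSK proves this for a new
marginal prevision. The argument above gives it for conditional previsions
too, if the acceptable gambles take the place of $\M$.

\begin{proposition}\label{pro:range}
Let $P$ be coherent on $\D$, and let $(X,B)$ be a pair not in $\D$. Define
\begin{align*}
U&=\{c\in\Real:\sup[Y+B(X-c)]<0\text{ for some acceptable }Y\},\\
L&=\{c\in\Real:\sup[Y+B(c-X)]<0\text{ for some acceptable }Y\}.
\end{align*}
Let $a=\sup L$ and $b=\inf U$, where $\sup\emptyset=-\infty$ and
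$\inf\emptyset=\infty$. Then $a\leq b$, and adjoining
$P(X|B)=p\in[-\infty,\infty]$ preserves coherence if and only if
$a\leq p\leq b$.
\end{proposition}

\begin{proof}
The sets $U$ and $L$ are open and disjoint, for the same two reasons as in the
proof of Theorem~\ref{thm:ftp}. Since $B(X-c)$ is nonincreasing in $c$, they
are the possibly empty intervals $U=(b,\infty)$ and $L=(-\infty,a)$.
Disjointness gives $a\leq b$.

The enlarged prevision is incoherent exactly when
$\sup[Y+\alpha B(X-c)]<0$ for some previously acceptable $Y$ and some
$\alpha,c$ that Definition~\ref{def:coh} permits for $p$. Coherence of $P$
excludes $\alpha=0$, so we may scale to $\alpha=\pm1$. Thus a finite $p$ fails
exactly when $p\in L\cup U$, the value $\infty$ fails exactly when
$U\neq\emptyset$, and the value $-\infty$ fails exactly when
$L\neq\emptyset$. Each of these conditions says that $p\notin[a,b]$.
\end{proof}

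Conditioning on an event of probability zero can produce either a single
coherent value or no constraint at all.

\begin{example}\label{exa:null}
Let $\Omega$ be the positive integers, $B$ the even ones, and
$X(\omega)=\omega$. Assign $P(B|\Omega)=0$ and $P(XB|\Omega)=r$, where
$r\in\{0,1\}$. The acceptable gambles are $Y=\beta B+\gamma(XB-r)$ for real
$\beta,\gamma$. If $\gamma>0$, then $Y$ is unbounded above, and otherwise
$Y\geq0$ off $B$. So both assignments are coherent.

If $r=1$, then for every $c$ the acceptable gamble $Y=-cB+(XB-1)$ satisfies
$Y+B(c-X)=-1$. Hence $L=\Real$, and $P(X|B)$ must be $\infty$. If $r=0$, every
gamble $Y\pm B(X-c)$ vanishes off $B$. Hence $L=U=\emptyset$, and every
extended real value is coherent.
\end{example}

\section{Coherence and Scoring Rules}\label{sec:score}

The other theorem of SSK, their Theorem~1, also depends on the fact that a
uniform sure loss survives a small change of prices. The proof below is a
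condensed form of theirs and uses the same rival forecasts.

Let $\lambda$ be a measure on $\Real$ that is finite on bounded intervals and
has the same null sets as Lebesgue measure. Following Savage (1971) and SSK,
score the real forecast $q$, when the outcome is $x$, by the oriented integral
\begin{equation}\label{eq:g}
g(x,q)=\int_x^q(v-x)\,d\lambda(v).
\end{equation}

\begin{definition}
Let $\C$ be a class of rules of the form (\ref{eq:g}). A prevision $P$ on $\D$
is \emph{dominated} if
\begin{equation}\label{eq:dom}
\sup\sum_{j=1}^nB_j\bigl[g_j(X_j,q_j)-g_j(X_j,c_j)\bigr]<0
\end{equation}
for some distinct pairs $(X_j,B_j)\in\D$, rules $g_j\in\C$ and real numbers
$q_j,c_j$ such that, with $p_j=P(X_j|B_j)$,
\[
c_j=p_j\ \text{ if $p_j$ is finite},\qquad
c_j\geq q_j\ \text{ if $p_j=\infty$},\qquad
c_j\leq q_j\ \text{ if $p_j=-\infty$}.
\]
\end{definition}

Being undominated is what SSK (Definition~6) call coherence$_3$.

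\begin{theorem}\label{thm:score}
For every nonempty class $\C$ of rules of the form (\ref{eq:g}), a prevision
is coherent if and only if it is not dominated.
\end{theorem}

\begin{proof}
For a rule $g$, the function $\Lambda(s)=\int_0^sd\lambda$ is continuous and
strictly increasing. We have $g(x,q)-g(x,c)=\int_q^c(x-v)\,d\lambda(v)$.
Replacing $v$ by each endpoint gives, for either order of $q$ and $c$,
\begin{equation}\label{eq:two}
\alpha(x-c)\leq g(x,q)-g(x,c)\leq\alpha(x-q),
\qquad\text{where }\alpha=\Lambda(c)-\Lambda(q).
\end{equation}
Since $\alpha$ has the sign of $c-q$, the restrictions attached to
(\ref{eq:dom}) correspond to those attached to (\ref{eq:acc}). So if $P$ is
dominated, the left inequality in (\ref{eq:two}), applied term by term,
produces an acceptable gamble with negative supremum.

Conversely, suppose that the acceptable gamble (\ref{eq:acc}) has negative
supremum. Fix $g\in\C$. For small $t>0$, define $q_j$ by
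$\Lambda(c_j)-\Lambda(q_j)=t\alpha_j$. Then $q_j\to c_j$ as $t\to0$, so
$\sup\sum_j\alpha_jB_j(X_j-q_j)<0$ for some $t>0$. Multiply by $t$ and apply
the right inequality in (\ref{eq:two}) to obtain (\ref{eq:dom}) with every
$g_j=g$.
\end{proof}

\section{Discussion}

Two choices keep the proof of Theorem~\ref{thm:ftp} short. First, all of the
new prices are read from one safe set, so their joint coherence needs no
further argument. The conditioning event enters only through the bound
$|B|\leq1$, and nothing is ever divided by its probability. Second, the set is
maximal for avoiding \emph{uniform} sure loss. By (\ref{eq:out}) it is then
closed under uniform limits, and it can contain both sides of a fair bet. A
maximal coherent set of desirable gambles, by contrast, contains exactly one
side of each nonzero bet.

Theorem~\ref{thm:ftp} has the same scope as the theorem of SSK, and both
proofs use the axiom of choice. Coherence in this sense can leave previsions
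given a null event unconstrained, as Example~\ref{exa:null} shows. We make no
claim about the stronger notions of conditional coherence of Regazzini (1987)
and Crisma and Gigante (2001).

\end{document}
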